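# Minimax aggregation in sparse multivariate regression and conditional Gaussian graphical models under an arbitrary unbalanced split

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the sub-sample sizes limit one-round distributed inference on an entry of the coefficient matrix or of the precision matrix in a sparse multivariate regression. Let $n_1\ge\dots\ge n_K$ be the sizes, $N_k=n_1+\dots+n_k$ and $n=N_K$. Put $t=s\log(npq)$, where $s$ is the sparsity and $p$ and $q$ are the numbers of responses and covariates. The effect of the split is captured by the index

$$\Psi=\frac{nt^2}{n_1^2}+\max_{1\le k<K}\frac{n-N_k}{N_k}\min\Big\{1,\frac{t}{n_{k+1}}\Big\}.$$

It is shown that the minimax mean squared error is of order $\min\{1,(1+\Psi)/n\}$, and that full-sample efficiency is attainable if and only if $\Psi\to0$. The upper bound is attained with three numbers per machine, by letting the large machines measure the bias of the small ones. The lower bound holds when the covariates are sufficiently numerous. It covers all rules with short messages, and all rules whose messages ignore the labels of the nuisance covariates. Weighted averages of debiased estimators can miss the optimal rate by a power of $n$. Further rounds of short messages remove the second term of $\Psi$, but not the first.

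**Keywords:** Multivariate regression models; Conditional Gaussian graphical models; Unbalanced distributed setting; Minimax rate; Multilevel bias correction

## 1 Introduction

A multivariate linear regression explains $p$ responses by $q$ covariates. Its coefficient matrix $\Gamma$ says which covariates act on which responses. The precision matrix $\Theta$ of its noise defines the conditional graph, which records the dependence left among the responses after adjustment. In genetics, for example, this graph describes a network of expression levels from which the effects of genetic markers have been removed (Yin and Li, 2011).

When the data are held in one place, an entry of either matrix can be estimated with an asymptotically normal error (van de Geer et al., 2014; Janková and van de Geer, 2015; Chen et al., 2016). With $m$ observations, the best remainder bounds are of order $t/m$. Ren et al. (2015) and Cai and Guo (2017) showed that a term of this order is unavoidable in high dimensions.

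When the data are spread over $K$ machines, it is usual to average the local debiased estimators (Lee et al., 2017; Battey et al., 2018). Averaging does not reduce their bias, and for equal sub-samples Battey et al. (2018) obtained efficient inference under the condition $K=o(\sqrt n/t)$. For smooth low-dimensional models, Zhang et al. (2013) and Gu and Chen (2022) reduced the local bias by means of an expansion in the sample size. Jordan et al. (2019) used additional rounds of communication instead.

Unequal sub-samples were considered by Nezakati and Pircalabelu (2023, 2024), who weight each local estimator by its inverse estimated variance. For this rule, their second paper allows $K$ to grow more slowly than $n^{1/4}$ for $\Gamma$ and than $n^{1/3}$ for $\Theta$, under sparsity conditions set by the smallest machine. Their simulations ask whether the small machines add anything to the largest one. More recently, Guerre and Wang (2026) studied estimated weights, and Tepavčević et al. (2026) studied weighted averages in which the server has its own sample. These works analyse particular averages. They do not say how much information a given list $n_1,\dots,n_K$ can deliver under the best rule.

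This paper answers that question for every list of sizes. A small machine is biased by coefficients that are too weak for it to detect. A larger machine can detect them, and it can measure the resulting bias by cutting its own data into small blocks. Chaining these measurements over all block sizes gives a one-round estimator with mean squared error of order $(1+\Psi)/n$. We prove a matching lower bound, with no logarithmic gap, and show that $\Psi\to0$ is the exact condition for efficiency.

Several tools are borrowed. The telescoping sum is that of multilevel Monte Carlo (Giles, 2008), in the antithetic form that Blanchet and Glynn (2015) applied to optimal values. Yu and Bien (2019) estimated a noise variance by the optimal value of a penalized regression. Error bounds that separate weak from strong coefficients appear in Zhang (2011). The lower bound combines hidden weak coefficients, as in Ren et al. (2015), with the information arguments of Jayram (2009), Shamir (2014) and Braverman et al. (2016). In other problems, Cai et al. (2024) found rates that depend on all local sample sizes under privacy constraints, and Acharya et al. (2022) showed that interaction helps in sparse mean estimation. To our knowledge, the index $\Psi$ and the results stated in terms of it are new.

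Section 2 introduces the model and the classes of rules. Section 3 studies the statistics computed within a sub-sample, and Section 4 aggregates them. Lower bounds are presented in Section 5 and examples in Section 6. Section 7 contains a discussion, and the proofs are collected in the Appendix.

## 2 Notation and preliminaries

We observe $n$ independent copies of $(X,Y)\in\mathbb R^q\times\mathbb R^p$, with $p,q\ge2$, from the model

$$Y=\Gamma^\top X+\varepsilon,\qquad X\sim\mathcal N_q(0,Q),\qquad \varepsilon\sim\mathcal N_p(0,\Sigma),\qquad\Theta=\Sigma^{-1},\tag{1}$$

where $X$ and $\varepsilon$ are independent. The parameter class $\mathcal P$ is defined by two assumptions.

**(A1)** For a fixed $\Lambda\ge2$, the eigenvalues of $Q$ and $\Theta$ lie in $[1/\Lambda,\Lambda]$, and the spectral norm of $\Gamma$ is at most $\Lambda$.

**(A2)** For an integer $s\ge2$, the matrix $\Gamma$ has at most $s$ non-zero entries, and each row of $\Theta$ and of $Q^{-1}$ has at most $s$ non-zero off-diagonal entries.

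Machine $k$ holds $n_k$ observations, where $n_1\ge\dots\ge n_K\ge1$ are known. Put $N_0=0$, $L=\log(npq)$ and $t=sL$. We write $\Psi=\Psi_1+\Psi_2$, where

$$\Psi_1=\frac{nt^2}{n_1^2},\qquad\Psi_2=\max_{1\le k<K}\frac{n-N_k}{N_k}\min\Big\{1,\frac t{n_{k+1}}\Big\},\tag{2}$$

and $\Psi_2=0$ if $K=1$. The dimensions, the sparsity and the split may vary with $n$. The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and, in the lower bounds, on the constant $\gamma$ of Section 5. For $x\in\mathbb R^m$ we write $\|x\|_m^2=\|x\|_2^2/m$, with inner product $\langle\cdot,\cdot\rangle_m$. The number of non-zero entries of $x$ is $\|x\|_0$.

The parameter of interest $\Delta$ is $\Gamma_{ab}$, or $\Theta_{ab}$ with $a\ne b$. In both cases it is a function of the $2\times2$ covariance matrix $\Omega$ of a pair $(U,V)$ conditional on a vector $W$.

| $\Delta$ | $(U,V)$ | $W$ | $\Delta$ in terms of $\Omega$ | $\sigma^2$ |
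|---|---|---|---|---|
| $\Gamma_{ab}$ | $(X^a,Y^b)$ | the other covariates | $\Omega_{12}/\Omega_{11}$ | $\Sigma_{bb}(Q^{-1})_{aa}=\det(\Omega)/\Omega_{11}^2$ |
| $\Theta_{ab}$ | $(Y^a,Y^b)$ | $X$ and the other responses | $(\Omega^{-1})_{12}$ | $\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2$ |

In the first case, the residual of $V$ given $W$ equals $\Gamma_{ab}$ times the residual of $U$, plus $\varepsilon^b$. The two regressions on $W$ involve at most $2s$ covariates. In the second case, $\Omega^{-1}$ is the $\{a,b\}$ block of $\Theta$, and the regressions involve at most $2s$ responses and $s$ covariates. By (A1), the covariance matrix of $(X,Y)$ has eigenvalues in $[1/\Lambda_*,\Lambda_*]$, where $\Lambda_*=\Lambda(1+\Lambda)^2$. The same then holds for $\Omega$ and for the covariance matrix of $W$.

The quantity $\sigma^2$ is the asymptotic variance of the full-sample debiased estimator. An estimator $\tilde\Delta$ is called *efficient* if $\sqrt n(\tilde\Delta-\Delta)/\sigma\xrightarrow{d}\mathcal N(0,1)$ along every sequence of parameters in $\mathcal P$.

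The covariates contained in $W$ are called nuisance covariates. We consider three classes of rules, in each of which the estimator is a function of the messages only.

**(R1)** *Label-free one-round rules.* Each machine sends one message of any length, computed from its own data. The message is unchanged when the nuisance covariates are permuted.

**(R2)** *One-round rules with $B$ bits.* Each machine sends one arbitrary message computed from its own data. The total length is at most $B$ bits.

**(R3)** *Interactive rules with $B$ bits.* The machines write in turn on a public blackboard, for any number of rounds and at most $B$ bits in total.

The three averages of Nezakati and Pircalabelu (2024), with a common nodewise tuning parameter, belong to (R1). For $\Delta=\Theta_{ab}$, this class also contains every rule that uses the entire local estimates of $\Theta$, or the entire covariance matrices of the local Lasso residuals.

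## 3 Block statistics using the k-th sub-sample

Let $y$ be one of the variables $U$, $V$ and $U+V$. Then

$$y=W^\top\beta+\eta,\qquad\|\beta\|_0\le3s,\qquad\|\beta\|_2\le2\Lambda_*,$$

where $\eta\sim\mathcal N(0,v)$ is independent of $W$ and $v\le\operatorname{Var}(y)\le2\Lambda_*$. The three residual variances determine $\Omega$ through

$$\Omega_{11}=v_U,\qquad\Omega_{22}=v_V,\qquad\Omega_{12}=(v_{U+V}-v_U-v_V)/2.\tag{3}$$

It is therefore enough to estimate $v$. For a block $I$ of $m$ observations on one machine, with data $(\mathbf y_I,\mathbf W_I)$ and noise $\boldsymbol\eta_I$, define

$$T(I)=\min_{\|z\|_2\le2\Lambda_*}\big\{\|\mathbf y_I-\mathbf W_Iz\|_m^2+\lambda_m\|z\|_0\big\},\qquad\lambda_m=768\Lambda_*L/m,\tag{4}$$

and let $\hat\beta$ be a minimizer. This statistic is defined for every $m\ge1$ and does not use $s$.

Consider the remainder $R(I)=T(I)-\|\boldsymbol\eta_I\|_m^2$ as a function of the pairs $(W_i,\eta_i)$, $i\in I$. Let $\nabla_i$ denote the gradient in the $i$-th pair, and put

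$$g_m^2=m^2\,\mathbb E\|\nabla_iR(I)\|_2^2 .$$

By symmetry, this does not depend on $i\in I$.

**Lemma 1.** *Under (A1) and (A2), the function $R(I)$ is locally Lipschitz. For every $m\le n$,*

$$\mathbb E|R(I)|+\mathbb E\|\hat\beta-\beta\|_2^2\le Ct/m\qquad\text{and}\qquad g_m\le C.\tag{5}$$

*Moreover,*

$$\sum_{j\ge0:\ 2^j\le n}2^jg_{2^j}^2\le Ct.\tag{6}$$

See Appendix A.1 for the proof.

**Remark 1.** The usual error bounds for sparse regression show that each term in (6) is $O(t)$. The lemma gives this bound for the whole sum, because a coefficient is costly only near the block size at which it becomes detectable. This is why the upper and lower bounds below match without a factor $\log n$.

## 4 The multilevel aggregated estimator across the sub-samples

Let $J=\lfloor\log_2n_1\rfloor$. For $0\le j\le J$, machine $k$ cuts its first $2^j\lfloor n_k/2^j\rfloor$ observations into consecutive blocks of size $2^j$. Let $\mathcal I_j$ be the set of these blocks over all machines. They contain

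$$G_j=\sum_{k=1}^K2^j\lfloor n_k/2^j\rfloor$$

observations, and $n=G_0\ge\dots\ge G_J>0$. For $j\ge1$, each block $I\in\mathcal I_j$ consists of two halves $I',I''\in\mathcal I_{j-1}$. Define

$$\hat v=\frac1n\sum_{I\in\mathcal I_0}T(I)+\sum_{j=1}^J\frac{2^j}{G_j}\sum_{I\in\mathcal I_j}\Big\{T(I)-\frac{T(I')+T(I'')}2\Big\}.\tag{7}$$

The $j$-th term estimates the change in bias between the block sizes $2^{j-1}$ and $2^j$. It uses every machine that is large enough to observe this change, and it requires no model for the bias.

Compute (7) for the three choices of $y$ and form a matrix by (3). Clip its eigenvalues to $[1/(2\Lambda_*),2\Lambda_*]$ to obtain $\hat\Omega$. Substituting $\hat\Omega$ for $\Omega$ in the expressions for $\Delta$ and $\sigma$ gives $\tilde\Delta_{\rm mlAvg}$ and $\hat\sigma$, where "mlAvg" stands for multilevel average.

**Theorem 1.** *Consider model (1) under (A1) and (A2), with arbitrary sub-sample sizes.*

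*a) It holds that*

$$\sup_{\mathcal P}\mathbb E(\tilde\Delta_{\rm mlAvg}-\Delta)^2\le C\min\Big\{1,\frac{1+\Psi}n\Big\}.$$

*b) If $\Psi\to0$, then $\tilde\Delta_{\rm mlAvg}$ is efficient and $\hat\sigma/\sigma\xrightarrow{p}1$. In particular, the normal confidence intervals with standard error $\hat\sigma/\sqrt n$ are asymptotically valid uniformly over $\mathcal P$.*

See Appendix A.2 for the proof.

**Remark 2.** Each machine sends its share of (7) for the three choices of $y$, so the rule belongs to (R1). These three numbers have second moments at most $C(J+1)^2$. They may be clipped to $[-n^2,n^2]$ and rounded to multiples of $n^{-2}$. Clipping occurs with probability $O(n^{-2})$, and rounding changes $\hat v$ by at most $1/n$. Since the estimator is bounded, Theorem 1 also holds for this rule, which belongs to (R2) with $B=O(K\log n)$.

Problem (4) is not convex. For a convex version, define

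$$H_\mu(I)=\min_{\|z\|_2\le2\Lambda_*}\big\{\|\mathbf y_I-\mathbf W_Iz\|_m^2+\mu\|z\|_1\big\},\qquad\mu_m=C_0\sqrt{L/m},$$

where $C_0$ is a sufficiently large constant.

**Proposition 1.** *If $T(I)$ is replaced by $2H_{\mu_m}(I)-H_{2\mu_m}(I)$, then Theorem 1 holds with $\Psi_1+\Psi_2\log n$ in place of $\Psi$.*

See Appendix A.3 for the proof.

## 5 Lower bounds for aggregated estimators

In this section, the covariates are assumed to be numerous relative to the available communication.

**(B1)** For a fixed $\gamma\in(0,1)$, it holds that $s^2\max\{K,B\}\le q\,(npq)^{-\gamma}$. For rules in (R1), we set $B=0$.

For $K=1$, this is a version of the usual condition that the dimension exceeds a power of $s$ larger than two.

**Theorem 2.** *Suppose that (B1) holds, and let $\tilde\Delta$ be produced by a rule in (R1) or (R2).*

*a) For all $n\ge C$,*

$$\sup_{\mathcal P}\mathbb P\Big((\tilde\Delta-\Delta)^2\ge c\min\Big\{1,\frac{1+\Psi}n\Big\}\Big)\ge\frac13 .$$

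*b) If $\tilde\Delta$ is efficient, then $\Psi\to0$.*

See Appendix A.4 for the proof.

Theorems 1 and 2 give the minimax rate and the exact condition for efficiency, both in (R1) and in (R2) with $B\ge CK\log n$. The next result shows that $\Psi_2$ is the cost of using a single round.

**Theorem 3.** *a) Under (B1), Theorem 2 holds for rules in (R3), with $\Psi_1$ in place of $\Psi$.*

*b) There is a two-round rule with $O(t+K\log n)$ bits such that*

$$\sup_{\mathcal P}\mathbb E|\tilde\Delta-\Delta|\le C\min\big\{1,\sqrt{(1+\Psi_1)/n}\big\}.$$

*This rule is efficient if $\Psi_1\to0$.*

See Appendix A.5 for the proof.

We finally show that choosing better weights for the local estimators does not replace the correction in (7).

**Proposition 2.** *Suppose that (B1) holds and $K\ge2$. Let $\hat\Delta_k$ and $\hat\sigma_k$ be label-free statistics of the $k$-th sub-sample, and suppose that $\sqrt{n_1}(\hat\Delta_1-\Delta)/\sigma\xrightarrow{d}\mathcal N(0,1)$ along every sequence in $\mathcal P$. Let $\tilde\Delta=\sum_kw_k\hat\Delta_k$ satisfy $\tilde\Delta-\Delta=O_p(e_n)$ uniformly over $\mathcal P$.*

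*a) If the weights are deterministic real numbers, then $\min\{n_1^{-1/2},t/n_2\}=O(e_n)$.*

*b) Suppose that the weights sum to one and are proportional to $n_k/\hat\sigma_k^2$, with all $\hat\sigma_k$ in a fixed compact subset of $(0,\infty)$. If $\limsup n_1/n<1$, then $\min\{1,t/n_2\}=O(e_n)$.*

See Appendix A.6 for the proof.

## 6 Examples of unbalanced splits

All statements of necessity in this section are made under (B1).

*Equal sizes.* Here $\Psi_1=K^2t^2/n\ge\Psi_2$. The condition $K=o(\sqrt n/t)$ is therefore necessary in all three classes. For a general split, $n-N_k\le Kn_{k+1}$ and $n_1\ge n/K$, so

$$\Psi\le\frac{nt^2}{n_1^2}+\frac{Kt}{n_1}\le\frac{2K^2t^2}n .$$

Thus, up to a factor of two in $\Psi$, the balanced split is the worst one for a given $K$.

*One large machine.* If $n_2=\dots=n_K=m\ge t$, then $\Psi_2=(K-1)t/n_1$. One-round efficiency is possible exactly when $t\max\{\sqrt n,K\}=o(n_1)$. The table gives the order of the error for two such splits, with $p=q=n$ and $s$ fixed. The third column is the lower bound of Proposition 2.

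| $n_1$ | $m$ | Weighted averages | Best one-round rule | Best interactive rule |
|---|---|---|---|---|
| $n^{2/3}$ | $n^{1/3}\log^2n$ | at least $n^{-1/3}/\log n$ | $n^{-1/2}$, efficient | $n^{-1/2}$, efficient |
| $n^{3/5}$ | $n^{1/5}$ | at least $n^{-3/10}$ | $n^{-2/5}\sqrt{\log n}$ | $n^{-1/2}$, efficient |

*A fixed share on the first machine.* The simulations of Nezakati and Pircalabelu (2024) place between 35% and 50% of the data on the first machine. When $n_1\asymp n$, the condition $\Psi\to0$ is equivalent to two requirements. The first is the centralized condition $t=o(\sqrt n)$. The second is that, for every fixed $M$, the machines with $n_k\le Mt$ together hold $o(n)$ observations.

*Power-law sizes.* Let $n_k\asymp(n/K)(K/k)^\zeta$, with $0\le\zeta<1$ fixed and $2\le K\le n/t$. Then $N_k\asymp n(k/K)^{1-\zeta}$, and

$$\Psi\asymp\frac{t^2K^{2-2\zeta}+tK}n .$$

Efficiency is possible exactly when $K=o\big(\min\{(\sqrt n/t)^{1/(1-\zeta)},\,n/t\}\big)$.

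## 7 Discussion

Two features of an unbalanced split determine its value. The largest machine fixes the bias that cannot be removed, which gives $\Psi_1$. At each smaller size, the data on the larger machines must suffice to measure the bias of the remaining ones, which gives $\Psi_2$. No separate condition on the smallest machine is needed.

The results have some limits. They concern one entry at a time, and the proofs use Gaussianity. The bound on the spectral norm of $\Gamma$ is not assumed by Nezakati and Pircalabelu (2024), whereas their irrepresentability conditions are not needed here. The lower bounds require (B1), so they do not cover rules that combine labelled vectors of length $q$ across entries. The exact rate is attained by subset selection, and our bound for the convex version loses a factor $\log n$ in $\Psi_2$. The tuning constants were chosen for the proofs, and finite-sample performance has not been examined.

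## A Proofs of the main theorems and lemmas

We use three standard Gaussian inequalities.

- For $x>0$, $\mathbb P(\chi_f^2>2f+3x)\le e^{-x}$.
- The smallest singular value of an $m\times f$ standard Gaussian matrix is at least $\sqrt m-\sqrt f-x$ with probability at least $1-e^{-x^2/2}$.
- If $Z$ is Gaussian with covariance at most $\kappa$ times the identity, and $F$ is locally Lipschitz and square integrable, then $\operatorname{Var}F(Z)\le\kappa\,\mathbb E\|\nabla F(Z)\|_2^2$. This is the Poincaré inequality.

### A.1 Proof of Lemma 1

Drop the subscript $I$ and put $h=\hat\beta-\beta$. The function $R$ is a minimum of smooth functions of the data whose gradients are locally bounded, uniformly in $z$. Hence it is locally Lipschitz. Wherever it is differentiable, its gradient equals that of the function attaining the minimum. Thus

$$m\,\partial_{\eta_i}R=-2W_i^\top h,\qquad m\nabla_{W_i}R=-2(\eta_i-W_i^\top h)h.$$

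Averaging over $i$ gives

$$g_m^2=4\,\mathbb E\big\{\|\mathbf Wh\|_m^2+\|\boldsymbol\eta-\mathbf Wh\|_m^2\|h\|_2^2\big\}.\tag{8}$$

Comparison with $z=0$ in (4), and the constraint on $z$, give

$$\|\boldsymbol\eta-\mathbf Wh\|_m^2+\lambda_m\|\hat\beta\|_0\le\|\mathbf y\|_m^2,\qquad\|h\|_2\le4\Lambda_*.\tag{9}$$

So $|R|$, $\|h\|_2^2$ and the integrand in (8) all have second moments at most $C$. This proves $g_m\le C$. It also proves (5) for $m<384t$, and shows that these block sizes contribute at most $Ct$ to (6).

Now let $m\ge384t$. Let $S^\circ=\{r:\beta_r^2>32\Lambda_*\lambda_m\}$ be the set of strong coefficients. Let $\beta^\circ$ be the restriction of $\beta$ to $S^\circ$, and put $w_m=\beta-\beta^\circ$. Write $P_F$ for the projection onto the span of the columns of $\mathbf W$ indexed by $F$. Consider the event on which

1. $\|\mathbf y\|_m^2\le6\Lambda_*$;
2. $\|\mathbf Wx\|_m^2\ge\|x\|_2^2/(4\Lambda_*)$ whenever $\|x\|_0\le m/(64L)$;
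3. $\|P_{S^\circ\cup F}\boldsymbol\eta\|_m^2\le\|P_{S^\circ}\boldsymbol\eta\|_m^2+\lambda_m|F|/4$ for every set $F$.

Property 1 fails with probability at most $e^{-m/3}$. The dimension of $W$ is at most $e^L$, so the singular value bound with $x=\sqrt m/4$ shows that property 2 fails with probability at most $e^{m/64-m/32}$. Given $\mathbf W$, the variable $\|(P_{S^\circ\cup F}-P_{S^\circ})\boldsymbol\eta\|_2^2/v$ is chi-squared with at most $|F|$ degrees of freedom. Taking $x=5|F|L$ and summing over $F$ shows that property 3 fails with probability at most $2e^{-4L}$. By the Cauchy–Schwarz inequality, the complement of the event contributes at most $Ce^{-2L}\le C/n^2$ to each expectation under study.

We now work on the event. Let $\hat S$ be the support of $\hat\beta$, and put

$$F_+=\hat S\setminus S^\circ,\qquad F_-=S^\circ\setminus\hat S,\qquad h^\circ=\hat\beta-\beta^\circ=h+w_m.$$

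By (9) and property 1, $\|h^\circ\|_0\le m/(128L)+3s\le m/(64L)$. Hence property 2 applies to $h^\circ$, and the definition of $S^\circ$ gives

$$\lambda_m|F_-|\le\frac{\|h^\circ\|_2^2}{32\Lambda_*}\le\frac18\|\mathbf Wh^\circ\|_m^2.\tag{10}$$

Comparison with $z=\beta^\circ$ in (4) yields

$$\|\mathbf Wh\|_m^2+\lambda_m|F_+|\le\|\mathbf Ww_m\|_m^2+2\langle\boldsymbol\eta,\mathbf Wh^\circ\rangle_m+\lambda_m|F_-|.$$

Here $\|\mathbf Wh\|_m^2\ge\frac12\|\mathbf Wh^\circ\|_m^2-\|\mathbf Ww_m\|_m^2$. By property 3,

$$2\langle\boldsymbol\eta,\mathbf Wh^\circ\rangle_m\le\tfrac14\|\mathbf Wh^\circ\|_m^2+4\|P_{S^\circ}\boldsymbol\eta\|_m^2+\lambda_m|F_+|.$$

Combining these inequalities with (10), we get

$$\|\mathbf Wh^\circ\|_m^2\le32\big(\|\mathbf Ww_m\|_m^2+\|P_{S^\circ}\boldsymbol\eta\|_m^2\big).$$

The right-hand side has expectation at most $C(\|w_m\|_2^2+s/m)$. Using (8) and properties 1 and 2, it follows that

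$$g_m^2+\mathbb E\|h\|_2^2\le C\big(\|w_m\|_2^2+s/m\big)\le Ct/m.\tag{11}$$

A coefficient $\beta_r\ne0$ appears in $w_m$ only if $m\le CL/\beta_r^2$. Summing a geometric series for each coefficient gives

$$\sum_j2^j\|w_{2^j}\|_2^2\le\sum_{r:\ \beta_r\ne0}\beta_r^2\sum_{j:\ 2^j\le CL/\beta_r^2}2^j\le CsL.$$

There are at most $CL$ levels, so the terms $s/m$ in (11) also contribute at most $CsL$ to (6). This proves (6).

Finally, comparison with $z=\beta$ gives $R\le3s\lambda_m$. If $S$ is the support of $\beta$, property 3 gives

$$R=\|\mathbf Wh\|_m^2-2\langle\boldsymbol\eta,\mathbf Wh\rangle_m+\lambda_m|\hat S|\ge-\|P_{S\cup\hat S}\boldsymbol\eta\|_m^2+\lambda_m|\hat S|\ge-\|P_{S^\circ}\boldsymbol\eta\|_m^2-s\lambda_m .$$

Hence $\mathbb E|R|\le Ct/m$. □

### A.2 Proof of Theorem 1

The terms $\|\boldsymbol\eta_I\|_m^2$ cancel in each difference in (7). Therefore

$$\hat v=\frac1n\sum_{i=1}^n\eta_i^2+\mathcal R,$$

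where $\mathcal R$ is (7) with $R$ in place of $T$. Since $|\mathcal I_j|=G_j/2^j$, the expectation of $\mathcal R$ telescopes to $\mathbb ER(I)$ for a block of size $2^J>n_1/2$. By (5),

$$|\mathbb E\mathcal R|\le Ct/n_1.\tag{12}$$

We next show that, for every $0\le j_0\le J$,

$$\operatorname{Var}\mathcal R\le C\Big(\frac1{G_{j_0}}-\frac1n\Big)+C\max_{j_0\le j\le J}\frac t{2^jG_j}.\tag{13}$$

Observation $i$ belongs to one block at each of the levels $0,\dots,l(i)$, and exactly $G_j$ observations have $l(i)\ge j$. For $I\in\mathcal I_j$, the coefficient of $R(I)$ in $\mathcal R$ is $2^j(1/G_j-1/G_{j+1})$ if $I$ is half of a larger block, and $2^j/G_j$ otherwise. Put $a_j=g_{2^j}$ and $a_{-1}=0$. Minkowski's inequality gives

$$\big(\mathbb E\|\nabla_i\mathcal R\|_2^2\big)^{1/2}\le\frac{a_{l(i)}}{G_{l(i)}}+\sum_{j<l(i)}a_j\Big(\frac1{G_{j+1}}-\frac1{G_j}\Big)=A_i+A_i',$$

where $A_i$ collects the levels below $j_0$ and $A_i'$ the others. By the Poincaré inequality, $\operatorname{Var}\mathcal R\le C\sum_i\{A_i^2+(A_i')^2\}$.

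For the low levels, use $a_j\le C$ and telescope. If $l(i)<j_0$, then $A_i\le C/G_{l(i)}$. Otherwise $A_i\le C(1/G_{j_0}-1/n)$. Since $(G_l-G_{l+1})/G_l^2\le1/G_{l+1}-1/G_l$,

$$\sum_iA_i^2\le C\sum_{l<j_0}\frac{G_l-G_{l+1}}{G_l^2}+CG_{j_0}\Big(\frac1{G_{j_0}}-\frac1n\Big)^2\le C\Big(\frac1{G_{j_0}}-\frac1n\Big).$$

For the high levels, $A_i'\le\sum_{j_0\le j\le l(i)}(a_j+a_{j-1})/G_j$. Put $x_j=2^{j/2}(a_j+a_{j-1})$. Expanding the square and summing over $i$ gives

$$\sum_i(A_i')^2\le\sum_{j,j'=j_0}^J\frac{x_jx_{j'}\,2^{-|j-j'|/2}}{2^{\min(j,j')}\,G_{\min(j,j')}}.\tag{14}$$

The matrix $(2^{-|j-j'|/2})$ has row sums at most 6, and $\sum_jx_j^2\le Ct$ by (6). This proves (13).

It remains to express (13) through $\Psi_2$. Let $N(x)$ be the number of observations on the machines of size at least $x$. For $t\le x\le n_1$,

$$\frac{n-N(x)}{N(x)}\le\frac{\Psi_2\,x}t.\tag{15}$$

Indeed, $N(x)=N_k$ for some $k\ge1$, and if $k<K$ then $n_{k+1}<x$. Since $G_j\ge N(2^j)/2$, it follows that

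$$\frac{nt}{2^jG_j}\le2\Big(\frac t{2^j}+\Psi_2\Big)\qquad\text{when }t\le2^j\le n_1.\tag{16}$$

a) The error of the estimator is bounded by $C$, which settles the case $n_1<2t$. Otherwise choose $j_0$ with $t\le2^{j_0}<2t$. Then (13) and (16) give $n\operatorname{Var}\mathcal R\le C(1+\Psi_2)$. With (12), this yields $\mathbb E(\hat v-v)^2\le C(1+\Psi)/n$. Clipping the eigenvalues is the Frobenius projection onto a convex set containing $\Omega$, and $\Delta$ is a Lipschitz function on this set. The claim follows.

b) Put $\epsilon=(\Psi_2+t/n_1)^{1/3}$, which tends to zero. Choose $j_0$ with $t/\epsilon\le2^{j_0}<2t/\epsilon$, and put $x=t/\epsilon^2$. For large $n$ we have $t\le2^{j_0}\le x\le n_1$. A machine of size at least $x$ leaves out at most a fraction $2^{j_0}/x$ of its data at level $j_0$. Together with (15), this gives

$$1-G_{j_0}/n\le\Psi_2x/t+2^{j_0}/x\le3\epsilon.$$

By (13) and (16), $n\operatorname{Var}\mathcal R\le C\epsilon$. With (12), we obtain $n\,\mathbb E\mathcal R^2\to0$ uniformly over $\mathcal P$.

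Thus $\hat\Omega$ differs by $o_p(n^{-1/2})$ from the empirical second-moment matrix of $n$ independent $\mathcal N_2(0,\Omega)$ vectors, and the clipping is inactive with probability tending to one. Since $\Omega$ ranges over a compact set, the central limit theorem and the delta method apply along every sequence. The limiting variances of the resulting slope and inverse entry are the values of $\sigma^2$ in Section 2. The estimator $\hat\sigma$ is consistent by continuity. □

### A.3 Proof of Proposition 1

For $\mu\in\{\mu_m,2\mu_m\}$, put $R_\mu=H_\mu-\|\boldsymbol\eta\|_m^2-\mu\|\beta\|_1$. The penalty terms cancel in the proposed combination, so its remainder is $R=2R_{\mu_m}-R_{2\mu_m}$. Formula (8) holds for each $R_\mu$, with $h$ the error of the corresponding minimizer. Comparison with $z=0$ gives the same moment bounds for $R$ and for the integrand in (8) as before.

Let $m\ge Ct$, and let $S$ be the support of $\beta$. With probability at least $1-Ce^{-4L}$, we have $\|\mathbf W^\top\boldsymbol\eta\|_\infty/m\le\mu_m/4$, and $\|\mathbf Wx\|_m\ge c\|x\|_2$ for all $x$ with $\|x_{S^c}\|_1\le3\|x_S\|_1$. The second property is Corollary 1 of Raskutti et al. (2010). On this event, comparison with $z=\beta$ gives

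$$\|\mathbf Wh\|_m^2+\tfrac\mu2\|h\|_1\le2\mu\|h_S\|_1\le C\mu\sqrt s\,\|\mathbf Wh\|_m.$$

Hence $\|\mathbf Wh\|_m^2+\|h\|_2^2+\mu\|h\|_1\le Ct/m$, and so $|R_\mu|\le Ct/m$. It follows that $\mathbb E|R|\le Ct/m$ and $g_m^2\le C\min\{1,t/m\}$ for all $m\le n$.

In (14) we now have $x_j^2\le Ct$ for each $j$. When $2^{j_0}\ge t$, inequality (16) bounds the right-hand side of (14) by

$$C\sum_{j=j_0}^J\frac t{2^jG_j}\le\frac Cn\Big(\frac t{2^{j_0}}+\Psi_2\log n\Big).$$

The rest of Appendix A.2 is unchanged. □

### A.4 Proof of Theorem 2

We use the family $P_{S,\phi,\rho}$, the constant $\alpha$ and Lemma 3 from Appendix B.

a) Apply Lemma 3 with each of the following choices. In the last row, $\rho_0\ge0$ because $N_k\ge n_{k+1}$ and $t\ge1$. The last column follows from (18).

| $k$ | $\phi$ | $\rho_1^2$ | $\rho_0$ | Lower bound on $\lvert\Delta_1-\Delta_0\rvert$ |
|---|---|---|---|---|
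| $0$ | $1/(10\sqrt n)$ | $0$ | $0$ | $1/(10\sqrt n)$ |
| $0$ | $0$ | $\alpha\min\{1,t/n_1\}$ | $0$ | $\frac\alpha2\min\{1,t/n_1\}$ |
| $1\le k<K$ | $0$ | $\alpha\min\{1,t/n_{k+1}\}$ | $\rho_1-\sqrt{\alpha/N_k}$ | $\frac\alpha2\sqrt{\min\{1,t/n_{k+1}\}/N_k}$ |

In each row, the bound (20) is at most $0.01$. By Pinsker's inequality, the two laws of $\tilde\Delta$ are within $1/3$ in total variation for $n\ge C$. Under one of them, therefore, $|\tilde\Delta-\Delta|\ge|\Delta_1-\Delta_0|/2$ with probability at least $1/3$. The largest squared gap in the table is at least $c\min\{1,(1+\Psi)/n\}$.

b) Suppose that $\tilde\Delta$ is efficient. Consider a sequence of pairs as in Lemma 3 with $\sigma_1/\sigma_0\to1$ and $\sqrt n(\Delta_1-\Delta_0)/\sigma_0\to\delta$. The statistic $\sqrt n(\tilde\Delta-\Delta_0)/\sigma_0$ converges to $\mathcal N(0,1)$ under $\tilde P_0$ and to $\mathcal N(\delta,1)$ under $\tilde P_1$. The Kullback–Leibler divergence is jointly lower semicontinuous under weak convergence, so

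$$\delta^2\le\liminf\big\{-n\log(1-\phi^2)+2N_k(\rho_1-\rho_0)^2\big\}.\tag{17}$$

Suppose first that $\Psi_1\ge\epsilon^2$ along a subsequence, with $\epsilon\in(0,1)$. Take $k=0$, $\phi=\rho_0=0$ and $\rho_1^2=\alpha\epsilon/\sqrt n$. Then $|\delta|=\alpha\epsilon$, whereas the right-hand side of (17) is zero. This contradiction shows that $\Psi_1\to0$. In particular, $\sqrt n/n_1\to0$.

Suppose next that $\Psi_2\ge\epsilon$ along a subsequence, with $\epsilon\in(0,1)$, and let $k$ attain the maximum in (2). For a constant $0<x\le\alpha\epsilon/4$, take

$$\phi=n^{-1/2},\qquad\rho_0^2=\frac{xN_k}{n-N_k},\qquad\rho_1=\rho_0\Big(1+\frac{\sqrt n}{N_k}\Big).$$

Then $\rho_0^2\le(x/\epsilon)\min\{1,t/n_{k+1}\}$, so Lemma 3 applies for large $n$. Pass to a subsequence along which $\rho_0^2\to r$. Then $n\rho_0^2/N_k\to u$, where $u=x+r\le2x/\epsilon$.

The right-hand side of (17) equals $1+2u$, and $\sqrt n(\rho_1^2-\rho_0^2)\to2u$. By (18) and (19),

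$$\delta^2=\frac{(1+2u)^2}{1+2r+2r^2}\quad\text{for }\Theta_{ab},\qquad\delta^2=\frac{\{1+2u/(1+r)\}^2}{1+2r}\quad\text{for }\Gamma_{ab}.$$

In both cases $\delta^2=1+4u-2r+O(u^2)$, with an absolute implied constant. Thus $\delta^2-(1+2u)=2x+O(x^2/\epsilon^2)$, which is positive for small $x$. This contradicts (17), so $\Psi_2\to0$. □

### A.5 Proof of Theorem 3

a) The arguments in Appendix A.4 that concern $1/n$ and $\Psi_1$ use Lemma 3 only with $k=0$. That case covers (R3).

b) If $n_1<t$, a constant estimator suffices. Otherwise, for each choice of $y$, machine 1 solves (4) on its whole sub-sample $I_1$. It keeps the $3s$ entries of $\hat\beta$ that are largest in absolute value, rounds them to multiples of $1/(ns)$ and broadcasts the result $\tilde\beta$. This takes $O(t)$ bits. Truncation at most doubles the distance to the $3s$-sparse vector $\beta$. Hence $h=\tilde\beta-\beta$ satisfies $\mathbb E\|h\|_2^2\le Ct/n_1$ by (5).

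In the second round, the machines send their shares of

$$\hat v=\frac{n_1}nT(I_1)+\frac1n\sum_{i\notin I_1}(y_i-W_i^\top\tilde\beta)^2.$$

The difference between $\hat v$ and $n^{-1}\sum_i\eta_i^2$ is

$$\frac{n_1}nR(I_1)+\frac1n\sum_{i\notin I_1}\big\{(W_i^\top h)^2-2\eta_iW_i^\top h\big\}.$$

Conditioning on $h$ shows that its expected absolute value is at most $C\{t/n_1+\sqrt{t/(n_1n)}\}$. This is at most $C\sqrt{(1+\Psi_1)/n}$, and it is $o(n^{-1/2})$ if $\Psi_1\to0$. Round the messages as in Remark 2 and conclude as in Appendix A.2. □

### A.6 Proof of Proposition 2

By Lemma 2 with $k=1$ and $\phi=0$, there are two sequences of parameters under which the laws of the messages of machines $2,\dots,K$ are within $o(1)$ in total variation. The first has $\Delta=0$, and the second has $|\Delta|\ge\frac\alpha2\min\{1,t/n_2\}$.

a) Put $D=\sum_{k\ge2}w_k\hat\Delta_k$. Then

$$\tilde\Delta-\Delta=w_1(\hat\Delta_1-\Delta)+\{D-(1-w_1)\Delta\},$$

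and the two summands are independent. Adding an independent variable cannot increase the largest probability of an interval of given length. The asymptotic normality of $\hat\Delta_1$ therefore forces $|w_1|/\sqrt{n_1}=O(e_n)$.

It follows that $D-(1-w_1)\Delta=O_p(e_n)$. Comparing the two parameter sequences gives $|1-w_1|\min\{1,t/n_2\}=O(e_n)$. The claim follows because $\max\{|w_1|,|1-w_1|\}\ge1/2$.

b) Write $\tilde\Delta=w_1\hat\Delta_1+(1-w_1)\bar D$, where $\bar D$ depends only on the messages of machines $2,\dots,K$. The assumptions give $w_1=O(n_1/n)$ and $1/(1-w_1)=O(1)$. Hence $w_1(\hat\Delta_1-\Delta)=O_p(n^{-1/2})$, and $n^{-1/2}=O(e_n)$ by Theorem 2. Thus $\bar D-\Delta=O_p(e_n)$. Comparing the two parameter sequences proves the claim. □

## B Technical lemmas for the lower bounds

Put $s_0=\lfloor s/2\rfloor$ and $\alpha=(\gamma/50)^2$. For a set $S$ of $s_0$ nuisance covariates and numbers $\phi,\rho\in[0,0.1]$, define a Gaussian law $P_{S,\phi,\rho}$ as follows. The pair $(U,V)$ is centred, and its precision matrix has unit diagonal and off-diagonal entry $\phi$. For $j\in S$,

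$$X^j=\rho s_0^{-1/2}(U+V)+Z_j.$$

The $Z_j$ and all remaining variables are independent standard normal variables, independent of $(U,V)$.

The joint precision matrix differs from the identity by at most $\phi+2\rho^2+\sqrt2\rho<0.27$ in spectral norm, which implies (A1). All dependence is confined to $U$, $V$ and the covariates in $S$. In particular, $\Gamma$ has at most $2s_0$ non-zero entries, and (A2) holds.

The $(U,V)$ block of the joint precision matrix is $\Omega^{-1}$. It has diagonal entries $1+\rho^2$ and off-diagonal entry $\phi+\rho^2$. For the two targets we therefore have

$$\Theta_{ab}=\phi+\rho^2,\qquad\Gamma_{ab}=-\frac{\phi+\rho^2}{1+\rho^2}.\tag{18}$$

At $\phi=0$, the corresponding variances are

$$\sigma^2=1+2\rho^2+2\rho^4,\qquad\sigma^2=\frac{1+2\rho^2}{(1+\rho^2)^2}.\tag{19}$$

Let $d_H^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance. It is convex in each argument and subadditive over products. It is bounded by one and by the Kullback–Leibler and chi-squared divergences. The total variation distance is at most $\sqrt2\,d_H$.

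We also use the following result of Jayram (2009); see Braverman et al. (2016, Lemma 2). Suppose that each player of a blackboard protocol holds one bit and private randomness. Let $\Pi_{\mathbf x}$ be the law of the transcript on the input vector $\mathbf x$. Then, for an absolute constant $C$,

$$d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_ld_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_l}),\tag{J}$$

where $\mathbf 1$ is the vector of ones and $\mathbf e_l$ is the $l$-th unit vector.

**Lemma 2.** *Suppose that (B1) holds, $0\le k<K$ and $\rho^2\le\alpha\min\{1,t/n_{k+1}\}$. Let machines $k+1,\dots,K$ either send label-free messages or run a $B$-bit blackboard protocol among themselves. Let $\Pi_S$ be the law of their transcript under $P_{S,\phi,\rho}$, and let $\Pi_\emptyset$ be its law when $\rho$ is replaced by zero. If $S$ is chosen uniformly at random, then*

$$\mathbb E_S\,d_{TV}(\Pi_S,\Pi_\emptyset)\le Ce^{-\gamma L/4}.$$

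*Proof.* Condition on all values of $(U,V)$ on these machines. Their law does not depend on $S$ or $\rho$. On machine $l$, the column $\mathbf x_{l,j}$ of nuisance covariate $j$ is then Gaussian with identity covariance. Its mean is $\boldsymbol\mu_l=\rho s_0^{-1/2}(\mathbf U_l+\mathbf V_l)$ if $j\in S$, and zero otherwise. All these columns are conditionally independent.

Since $\operatorname{Var}(U+V)\le2$ and $s\le3s_0$, the chi-squared bound shows that, with probability at least $1-Ke^{-2L}\ge1-e^{-L}$,

$$\|\boldsymbol\mu_l\|_2^2\le\frac{2\rho^2(2n_{k+1}+6L)}{s_0}\le24\alpha L\qquad\text{for all }l>k.$$

Fix values of $(U,V)$ with this property. All laws below are conditional on them.

Add the elements of $S$ one at a time, in random order, keeping the shifts $\boldsymbol\mu_l$ fixed. Given the current set $S'$, the next element $j$ is uniform over $q'\ge q/2$ candidates. We claim that

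$$\mathbb E_j\,d_H^2(\Pi_{S'\cup\{j\}},\Pi_{S'})\le Ce^{\gamma L/2}\frac{\max\{K,B\}}q+CKe^{-2L}.\tag{$*$}$$

For label-free messages, the law of the message of machine $l$ under $S'\cup\{j\}$ is the same for every candidate $j$. It therefore equals the law of that message when the local data follow the uniform mixture over $j$. The chi-squared divergence of this mixture from the data law under $S'$ is $(e^{\|\boldsymbol\mu_l\|_2^2}-1)/q'$. Data processing and subadditivity over machines give $(*)$.

For a blackboard protocol, let $\Pi^{l,j}$ be the law of the transcript when, starting from $S'$, only the column $\mathbf x_{l,j}$ receives an additional shift. Regard each machine as holding a bit that says whether its column $j$ is shifted, and as generating its data privately. By (J),

$$d_H^2(\Pi_{S'\cup\{j\}},\Pi_{S'})\le C\sum_{l>k}d_H^2(\Pi^{l,j},\Pi_{S'}).$$

Let $\ell$ be the likelihood ratio of the shifted column to the unshifted one. Under the shifted law, $\log\ell$ is normal with variance $\|\boldsymbol\mu_l\|_2^2$ and mean half of this variance. By the choice of $\alpha$, it exceeds $\gamma L/2$ with probability at most $e^{-2L}$. Convexity now gives

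$$d_H^2(\Pi^{l,j},\Pi_{S'})\le\mathbb E_{S'}\big[\ell(\mathbf x_{l,j})\,d_H^2\{\Pi_{S'}(\cdot\mid\mathbf x_{l,j}),\Pi_{S'}\}\big]\le e^{\gamma L/2}M_{l,j}+e^{-2L},$$

where $M_{l,j}$ is the mutual information between the transcript and $\mathbf x_{l,j}$ under $S'$. The columns are independent, so $\sum_{l,j}M_{l,j}$ is at most the entropy of the transcript, which is at most $B$. Summing over $l$ and averaging over $j$ proves $(*)$.

By (B1), the right-hand side of $(*)$ is at most $Cs^{-2}e^{-\gamma L/2}$. Jensen's inequality and the triangle inequality over the $s_0$ steps bound the expected conditional total variation distance by $Ce^{-\gamma L/4}$. Removing the conditioning adds at most $e^{-L}$. □

**Lemma 3.** *Suppose that (B1) holds and $0\le k<K$. Let $\tilde\Delta$ come from a rule in (R1) or (R2), or from a rule in (R3) if $k=0$. Let $\phi_0=0$, $\phi_1=\phi\in[0,0.1]$, and let $\rho_0,\rho_1\ge0$ satisfy $\rho_i^2\le\alpha\min\{1,t/n_{k+1}\}$. Then there are a set $S$ and laws $\tilde P_0,\tilde P_1$ such that the law of $\tilde\Delta$ under $P_{S,\phi_i,\rho_i}$ is within $Ce^{-\gamma L/4}$ of $\tilde P_i$ in total variation, for $i=0,1$, and*

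$$\mathrm{KL}(\tilde P_0\,\|\,\tilde P_1)\le-\frac n2\log(1-\phi^2)+N_k(\rho_1-\rho_0)^2.\tag{20}$$

*Proof.* Adding the bounds of Lemma 2 for $i=0$ and $i=1$ shows that some set $S$ makes both distances at most $Ce^{-\gamma L/4}$. Let $\tilde P_i$ be the law of $\tilde\Delta$ when machines $1,\dots,k$ receive data from $P_{S,\phi_i,\rho_i}$ and the other machines receive data from $P_{S,\phi_i,0}$. In a one-round rule, the messages of these two groups are independent. If $k=0$, the first group is empty. In both cases the total variation claim follows.

By data processing, it suffices to bound the divergence between the two laws of the complete data. Each of the $n$ pairs $(U,V)$ contributes $-\frac12\log(1-\phi^2)$. Given these pairs, each observation on the first $k$ machines contributes, in expectation,

$$\tfrac12(\rho_1-\rho_0)^2\,\mathbb E_0(U+V)^2=(\rho_1-\rho_0)^2.$$

The other observations contribute nothing further, which proves (20). □
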